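# Causal Razors Revisited: A Short Proof of the Hierarchy for Parameter Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam [2023] proved that, in multinomial causal models, restricted faithfulness implies unique parameter minimality, and parameter minimality implies Pearl-minimality. His proof of the first implication uses characteristic imsets, and his proof of the second uses Chickering's solution of Meek's conjecture. We derive both from one elementary counting lemma. The only result taken from the literature is the Verma–Pearl criterion for Markov equivalence. We also reprove the logical independence of frugality and parameter minimality, with four variables instead of five and a complete verification by hand.

## 1 Introduction

Observational data rarely single out one causal structure. Many directed acyclic graphs (DAGs) can be Markovian to the same distribution, so a search procedure needs a further assumption to choose among them. Lam [2023] calls such assumptions *causal razors*. Some, like faithfulness [Spirtes et al., 2000] and its restricted form [Ramsey et al., 2006], forbid accidental independencies. Others prefer the DAG with the fewest edges [Raskutti and Uhler, 2018; Forster et al., 2018] or the fewest parameters.

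Edges are easy to compare, because the adjacencies of all DAGs are drawn from one common set of vertex pairs. Parameters seem harder, because each DAG has its own probability tables. But they too can be drawn from a common set, namely the joint configurations of the variables.

For example, take three binary variables and the collider $1\to3\leftarrow2$. Label each parameter by the values it mentions, and fill the other places with zeros. Thus $\mathcal P(X_1=1)$ is labeled $100$, and $\mathcal P(X_3=1\mid X_1=0,X_2=1)$ is labeled $011$. The six labels are
$$100,\quad 010,\quad 001,\quad 101,\quad 011,\quad 111.$$
The chain $1\to3\to2$ uses only the first five. It saves the label $111$ by making $X_1$ and $X_2$ independent given $X_3$, which restricted faithfulness of the collider forbids. We show that every saved label is explained by a forbidden independence.

The comparison of parameter counts has some history. Bouckaert [1994] stated that a faithful DAG has fewer parameters than any inequivalent Markovian DAG. Chickering [1995] showed that equivalent DAGs have equal counts. Chickering and Meek [2002] considered parameter minimality and Pearl-minimality under the names *parameter optimality* and *inclusion optimality*.

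The result that concerns us is Lam's placement of parameter minimality between restricted faithfulness and Pearl-minimality [Lam, 2023, Theorems 5.3 and 5.4, Corollary 5.5]. His is the only proof of the full result that we know, and it has two separate halves. One half, whose strategy he credits to Bryan Andrews, compares the *parameterizing sets* given by the characteristic imsets of Hemmecke et al. [2012]. The other invokes the theorem of Chickering [2002] that DAGs with nested independence models are linked by edge deletions and covered edge reversals.

We keep the idea of comparing parameterizing sets. The labeling above replaces the induction that relates them to parameters. Looking at the last vertex of a set replaces the imset theory and the case analysis. The resulting lemma compares two DAGs without reference to a distribution, so it proves the second half as well, and Chickering's theorem is no longer needed.

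**Section 2** fixes notation, and **Section 3** recalls the structural razors. **Section 4** states the main theorem and the four-variable example. **Section 5** notes a consequence for scoring, and **Section 6** compares the two proofs. The main theorem is proved in **Appendix A**, and the example is constructed in **Appendix B**.

## 2 Basic Terminologies

All DAGs have the vertex set $\mathbf v=\{1,\dots,m\}$. We write $\mathtt E(\mathcal G)$ for the edges of $\mathcal G$ and $\mathtt{pa}(i,\mathcal G)$ for the parents of $i$. Each vertex counts as its own descendant. A *topological order* lists every parent before its children.

An interior vertex of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A path $(j,i,k)$ with $j$ and $k$ non-adjacent is an *unshielded triple*. It is an *unshielded collider* if $j\to i\leftarrow k$, and an *unshielded non-collider* otherwise.

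A path between $j,k\notin\mathbf c$ is *d-connecting* given $\mathbf c$ if none of its non-colliders lies in $\mathbf c$ and each of its colliders has a descendant in $\mathbf c$. If no such path exists, $\mathbf c$ *d-separates* $j$ and $k$.

Vertex $i$ carries a variable $X_i$ with range $\{0,\dots,\mathtt r(i)-1\}$, where $\mathtt r(i)\ge2$. A *configuration* $x$ assigns a value $x_i$ to every variable. A *joint multinomial distribution* $\mathcal P$ is any distribution on configurations. It need not be strictly positive.

A *conditional independence statement* (CI) is a triple $\langle\mathbf a,\mathbf b\mid\mathbf c\rangle$ of disjoint vertex sets with $\mathbf a,\mathbf b$ non-empty. We identify it with $\langle\mathbf b,\mathbf a\mid\mathbf c\rangle$, and we omit $\mathbf c$ when it is empty.

- $\mathtt I(\mathcal P)$ is the set of CIs for which $\mathbf X_{\mathbf a}$ and $\mathbf X_{\mathbf b}$ are independent given $\mathbf X_{\mathbf c}$ under $\mathcal P$.
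- $\mathtt I(\mathcal G)$ is the set of CIs for which $\mathbf c$ d-separates each vertex of $\mathbf a$ from each vertex of $\mathbf b$ in $\mathcal G$.

Two DAGs are *Markov equivalent* if $\mathtt I(\mathcal G)=\mathtt I(\mathcal H)$, and $\mathbb{MEC}(\mathcal G)$ denotes the equivalence class of $\mathcal G$. The *number of parameters* of $\mathcal G$ is
$$|\mathtt{param}(\mathcal G)|=\sum_{i\in\mathbf v}(\mathtt r(i)-1)\prod_{j\in\mathtt{pa}(i,\mathcal G)}\mathtt r(j).\tag{1}$$

We need two textbook facts. The first is the only result that we use without proof.

**Theorem 2.1** [Verma and Pearl, 1990]. *Markov equivalence of two DAGs holds exactly when their adjacencies coincide and their unshielded colliders coincide.*

**Fact 2.2.** *Suppose that $k$ precedes $j$ in a topological order of $\mathcal H$ and is not a parent of $j$. Then $j$ and $k$ are d-separated in $\mathcal H$ by the set $\mathbf c$ of all other vertices preceding $j$.*

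*Proof.* Take a path from $j$ to $k$. If its first edge points into $j$, its second vertex is a parent of $j$, and hence a non-collider in $\mathbf c$. Otherwise, since no directed path leads from $j$ to $k$, the path has a collider, and the first one is a descendant of $j$. All descendants of this collider come after $j$, so none lies in $\mathbf c$. $\square$

## 3 Structural Causal Razors

Following Lam [2023], we describe each razor by the class of DAGs that it admits. The razor itself is the assumption that the true DAG lies in this class.

> **Definition 3.1** (Markov, faithfulness).
> - $\mathbb{CMC}(\mathcal P):=\{\mathcal G:\mathtt I(\mathcal G)\subseteq\mathtt I(\mathcal P)\}$. Its members are called *Markovian*.
> - $\mathbb{CFC}(\mathcal P):=\{\mathcal G:\mathtt I(\mathcal G)=\mathtt I(\mathcal P)\}$.

> **Definition 3.2** (Restricted faithfulness). Let $\mathtt F(\mathcal G)$, the set of CIs *forbidden* by $\mathcal G$, consist of all $\langle j,k\mid\mathbf c\rangle$ for which one of the following holds in $\mathcal G$:
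> - (i) $j$ and $k$ are adjacent;
> - (ii) there is an unshielded collider $j\to i\leftarrow k$ with $i\in\mathbf c$;
> - (iii) there is an unshielded non-collider $(j,i,k)$ with $i\notin\mathbf c$.
>
> Then $\mathbb{ResF}(\mathcal P):=\{\mathcal G\in\mathbb{CMC}(\mathcal P):\mathtt F(\mathcal G)\cap\mathtt I(\mathcal P)=\varnothing\}$.

Avoiding (i) is *adjacency faithfulness*, and avoiding (ii) and (iii) is *orientation faithfulness*. In each clause the edge or triple is a d-connecting path, so
$$\mathtt F(\mathcal G)\cap\mathtt I(\mathcal G)=\varnothing.\tag{2}$$

> **Definition 3.3** (Pearl-minimality, SGS-minimality, frugality). A Markovian DAG $\mathcal G$ belongs to
> - $\mathbb{PM}(\mathcal P)$ if no Markovian $\mathcal H$ has $\mathtt I(\mathcal G)\subsetneq\mathtt I(\mathcal H)$;
> - $\mathbb{SGSM}(\mathcal P)$ if no Markovian $\mathcal H$ has $\mathtt E(\mathcal H)\subsetneq\mathtt E(\mathcal G)$;
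> - $\mathbb{Fr}(\mathcal P)$ if no Markovian $\mathcal H$ has $|\mathtt E(\mathcal H)|<|\mathtt E(\mathcal G)|$.
>
> The class $\mathbb{uFr}(\mathcal P)$ equals $\mathbb{Fr}(\mathcal P)$ if all members of the latter are Markov equivalent, and is empty otherwise.

The next chain collects results of Ramsey et al. [2006], Raskutti and Uhler [2018], Forster et al. [2018] and Zhang [2013]. We include the standard argument for completeness. Appendix A does not use it.

**Theorem 3.4.** $\mathbb{CFC}(\mathcal P)\subseteq\mathbb{ResF}(\mathcal P)\subseteq\mathbb{uFr}(\mathcal P)\subseteq\mathbb{Fr}(\mathcal P)\subseteq\mathbb{PM}(\mathcal P)\subseteq\mathbb{SGSM}(\mathcal P)$.

*Proof.* The first inclusion follows from (2), and the third holds by definition. For the last, deleting edges preserves every d-separation and, by Theorem 2.1, changes the equivalence class.

For the other two, suppose that $\mathtt F(\mathcal G)\cap\mathtt I(\mathcal H)=\varnothing$. By Fact 2.2 and (i), each adjacency of $\mathcal G$ is one of $\mathcal H$. If the adjacencies coincide, take an unshielded triple $(j,i,k)$ and a CI $\langle j,k\mid\mathbf c\rangle\in\mathtt I(\mathcal H)$. Neither DAG forbids this CI, so in both the triple is a collider exactly when $i\notin\mathbf c$. Thus $\mathcal H$ either has more edges than $\mathcal G$ or is equivalent to it. The supposition holds when $\mathcal G\in\mathbb{ResF}(\mathcal P)$ and $\mathcal H$ is Markovian, which gives the second inclusion. By (2) it also holds when $\mathtt I(\mathcal H)\subsetneq\mathtt I(\mathcal G)$, which gives the fourth. $\square$

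## 4 Parameter Minimality

Counting parameters in place of edges gives two more razors.

> **Definition 4.1** (Parameter minimality, unique parameter minimality).
> - $\mathbb{ParamM}(\mathcal P)$ is the set of minimizers of $|\mathtt{param}(\cdot)|$ over $\mathbb{CMC}(\mathcal P)$.
> - $\mathbb{uParamM}(\mathcal P)$ equals $\mathbb{ParamM}(\mathcal P)$ if all members of the latter are Markov equivalent, and is empty otherwise.

We can now state the main theorem.

**Theorem 4.2** [Lam, 2023, Theorems 5.4 and 5.3]. *Every joint multinomial distribution $\mathcal P$ satisfies*

- *(a)* $\mathbb{ResF}(\mathcal P)\subseteq\mathbb{uParamM}(\mathcal P)$;
- *(b)* $\mathbb{ParamM}(\mathcal P)\subseteq\mathbb{PM}(\mathcal P)$.

*Proof.* The proof is given in **Appendix A**. $\square$

The definitions and the first and last inclusions of Theorem 3.4 supply the remaining links of the hierarchy.

**Corollary 4.3** [Lam, 2023, Corollary 5.5]. *Every joint multinomial distribution $\mathcal P$ satisfies*
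$$\mathbb{CFC}(\mathcal P)\subseteq\mathbb{ResF}(\mathcal P)\subseteq\mathbb{uParamM}(\mathcal P)\subseteq\mathbb{ParamM}(\mathcal P)\subseteq\mathbb{PM}(\mathcal P)\subseteq\mathbb{SGSM}(\mathcal P)\subseteq\mathbb{CMC}(\mathcal P).$$

Frugality and parameter minimality therefore lie between the same two razors. Lam [2023, Example 5.10] showed that neither implies the other, even if uniqueness is assumed. His example has five variables and leaves the comparison with all other Markovian DAGs to the reader. The following one is small enough to verify in full.

**Example 4.4.** *For some strictly positive distribution $\mathcal P$ of four variables, both $\mathbb{uFr}(\mathcal P)\setminus\mathbb{ParamM}(\mathcal P)$ and $\mathbb{uParamM}(\mathcal P)\setminus\mathbb{Fr}(\mathcal P)$ are non-empty.*

Let $X_1,X_2,X_3$ be binary, let $X_4$ have five values, and consider these two DAGs.

| DAG | Edges | Edge count | Parameter count |
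|---|---|---|---|
| $\mathcal G_0$ | $2\to3,\ 1\to4,\ 2\to4,\ 3\to4$ | $4$ | $1+1+2+32=36$ |
| $\mathcal G_1$ | $2\to1,\ 4\to1,\ 1\to3,\ 2\to3,\ 4\to3$ | $5$ | $10+1+20+4=35$ |

**Appendix B** constructs $\mathcal P$ with $\mathbb{Fr}(\mathcal P)=\mathbb{MEC}(\mathcal G_0)$ and $\mathbb{ParamM}(\mathcal P)=\mathbb{MEC}(\mathcal G_1)$. These are two different equivalence classes, so the claim follows. $\square$

## 5 Algorithmic Implications

A score is *consistent* if, in the large sample limit, it prefers Markovian DAGs to all others and, among Markovian DAGs, prefers fewer parameters. Exact search with such a score therefore returns a member of $\mathbb{ParamM}(\mathcal P)$ in the limit.

Appendix A never uses clause (iii) of Definition 3.2. So in a multinomial model, this search finds the true equivalence class whenever the true DAG is Markovian and $\mathcal P$ avoids the CIs in (i) and (ii). This extends a remark of Ramsey et al. [2006], who noted that the BIC score favors the non-collider when a collider and a non-collider both fit three discrete variables.

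Counting edges does need clause (iii). If $\mathtt I(\mathcal P)=\{\langle1,3\rangle,\langle1,3\mid2\rangle\}$, as in Lam [2023, Example 4.7], the chain $1\to2\to3$ meets the weaker assumption but has as many edges as the Markovian collider $1\to2\leftarrow3$.

## 6 Discussions

Both proofs of Theorem 4.2 take the Verma–Pearl criterion as background. Their other steps compare as follows.

| Step | Lam [2023] | Appendix A |
|---|---|---|
| Counting parameters by vertex sets | Induction on the number of parents (Lemma D.3, Corollary D.4) | Each term of (1) counts configurations |
| Passing these sets from one DAG to another | Cited equivalence of two descriptions of the characteristic imset, then cases by set size (Lemmas D.2, D.5) | Take the last vertex of the set |
| Part (b) | Chickering's two transformation theorems and a computation for covered edges (Theorems C.1, C.2, Lemma C.3) | Apply the same lemma again |

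Several ingredients are inherited. The sets "with a head" in Appendix A are the parameterizing sets, whose graphical description and link to adjacencies and colliders are due to Hemmecke et al. [2012]. Identity (3) is equivalent to Lam's Corollary D.4. Conditioning on all predecessors is how Raskutti and Uhler [2018] build a DAG from an order. Choosing a terminal vertex is a familiar device in comparing DAGs, used for instance by Kočka et al. [2001]. Our contribution is the direct argument that combines these into one lemma covering both halves of the theorem.

## Appendix A: Proof of Theorem 4.2

Call $i$ a *head* of the vertex set $\mathbf s$ in $\mathcal G$ if $i\in\mathbf s$ and all other members of $\mathbf s$ are parents of $i$. A set has at most one head, since two heads would be parents of each other. The *support* of a configuration $x$ is $\{j:x_j\ne0\}$.

**Lemma A.1.** *If $\mathtt F(\mathcal G)\cap\mathtt I(\mathcal H)=\varnothing$, then $|\mathtt{param}(\mathcal G)|\le|\mathtt{param}(\mathcal H)|$, with equality only if $\mathcal G$ and $\mathcal H$ are Markov equivalent.*

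*Proof.* The $i$-th term of (1) counts the configurations whose support has head $i$: give $X_i$ a nonzero value, give its parents any values, and set the rest to zero. Hence
$$|\mathtt{param}(\mathcal G)|=\big|\{x:\text{the support of }x\text{ has a head in }\mathcal G\}\big|,\tag{3}$$
and likewise for $\mathcal H$. For the inequality, it suffices to show that a set $\mathbf s$ with a head $i$ in $\mathcal G$ also has a head in $\mathcal H$.

Let $j$ be the last vertex of $\mathbf s$ in a topological order of $\mathcal H$. Suppose that some other $k\in\mathbf s$ is not a parent of $j$ in $\mathcal H$. Fact 2.2 gives $\langle j,k\mid\mathbf c\rangle\in\mathtt I(\mathcal H)$ with $\mathbf s\setminus\{j,k\}\subseteq\mathbf c$. If $j$ and $k$ are adjacent in $\mathcal G$, this CI is forbidden by (i). If they are not, then neither is $i$, so $j\to i\leftarrow k$ is an unshielded collider of $\mathcal G$ with $i\in\mathbf c$, and the CI is forbidden by (ii). Both cases contradict the hypothesis. So $j$ is a head of $\mathbf s$ in $\mathcal H$.

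Now suppose that the counts are equal. Every vertex set is the support of some configuration, so the same sets have heads in $\mathcal G$ and in $\mathcal H$. A pair has a head exactly when it is adjacent, and an unshielded triple has a head exactly when it is a collider. By Theorem 2.1, the two DAGs are Markov equivalent. $\square$

**Theorem 4.2.** *Every joint multinomial distribution $\mathcal P$ satisfies (a) $\mathbb{ResF}(\mathcal P)\subseteq\mathbb{uParamM}(\mathcal P)$ and (b) $\mathbb{ParamM}(\mathcal P)\subseteq\mathbb{PM}(\mathcal P)$.*

*Proof.* (a) Let $\mathcal G\in\mathbb{ResF}(\mathcal P)$. For every Markovian $\mathcal H$, the set $\mathtt I(\mathcal H)\subseteq\mathtt I(\mathcal P)$ is disjoint from $\mathtt F(\mathcal G)$. By Lemma A.1, $\mathcal G$ minimizes the number of parameters, and every minimizer is Markov equivalent to $\mathcal G$.

(b) Let $\mathcal H$ be Markovian but not in $\mathbb{PM}(\mathcal P)$, so that $\mathtt I(\mathcal H)\subsetneq\mathtt I(\mathcal G)$ for some Markovian $\mathcal G$. By (2), $\mathtt I(\mathcal H)$ is disjoint from $\mathtt F(\mathcal G)$. The two DAGs are not equivalent, so Lemma A.1 gives $|\mathtt{param}(\mathcal G)|<|\mathtt{param}(\mathcal H)|$. Thus $\mathcal H\notin\mathbb{ParamM}(\mathcal P)$. $\square$

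## Appendix B: Constructing the Example

As in Lam's construction, we give a common child a larger range and make it marginally independent of one of its parents.

**The distribution.** Let $Y=(X_1,X_2,X_3)$ take each value $y$ with probability $2/12$ if $y_2\ne y_3$, and $1/12$ otherwise. Set
$$\mathcal P(X_4=0\mid Y=y)=\begin{cases}1&\text{if }y=100\text{ or }y=010,\\ 1/2&\text{if }y=001,\\ 0&\text{otherwise.}\end{cases}$$
For each $y$, divide the remaining probability equally among the four nonzero values of $X_4$.

**Its independencies.** We claim that the CIs between single vertices in $\mathtt I(\mathcal P)$ are exactly
$$\langle1,2\rangle,\quad\langle1,3\rangle,\quad\langle1,2\mid3\rangle,\quad\langle1,3\mid2\rangle,\quad\langle2,4\rangle.\tag{4}$$
Write $\{a,b,c\}=\{1,2,3\}$, in any order. Four cases cover all such CIs.

1. *CIs not involving vertex 4.* The variable $X_1$ is independent of $(X_2,X_3)$, while $X_2$ and $X_3$ are dependent with or without conditioning on $X_1$. This gives exactly the first four CIs of (4).
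2. *$\langle a,4\rangle$.* Each $X_a$ equals $1$ with probability $1/2$. Given $X_4=0$, this probability becomes $1/4,\ 1/2,\ 1/4$ for $a=1,2,3$ respectively. So $\langle1,4\rangle$ and $\langle3,4\rangle$ fail. Also $X_2$ is independent of the event $X_4=0$, and hence of $X_4$, because the nonzero values share their probability equally.
3. *$\langle a,b\mid4\rangle$ and $\langle a,b\mid\{4,c\}\rangle$.* Condition on $X_4=0$, with or without $X_c=0$. The events $X_a=1$ and $X_b=1$ each have positive probability but cannot occur together. So both CIs fail.
4. *$\langle a,4\mid b\rangle$ and $\langle a,4\mid\{b,c\}\rangle$.* Condition on $X_b=1$, with or without $X_c=0$. The events $X_a=1$ and $X_4=0$ each have positive probability but cannot occur together. So both CIs fail.

To make $\mathcal P$ strictly positive, replace $X_4$, independently with probability $\varepsilon>0$, by a fresh uniform value. This preserves the law of $Y$ and the independence of $X_2$ and $X_4$. Each of the finitely many failures above is the non-vanishing of a polynomial in the probabilities, so all of them persist for small $\varepsilon$. Thus (4) is unchanged.

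**Both DAGs are Markovian.** In $\mathcal G_0$, vertex $4$ is a child of all other vertices, and $2$ and $3$ are adjacent. Its d-separations are therefore exactly the CIs $\langle1,\mathbf b\mid\mathbf c\rangle$ with $\mathbf b,\mathbf c\subseteq\{2,3\}$. These hold because $X_1$ is independent of $(X_2,X_3)$. In $\mathcal G_1$, the only non-adjacent vertices are $2$ and $4$, and both other vertices are their common children. So $\mathtt I(\mathcal G_1)=\{\langle2,4\rangle\}\subseteq\mathtt I(\mathcal P)$.

**No other class competes.** Let $\mathcal H$ be Markovian. Its d-separations between single vertices all appear in (4), and they determine $\mathtt I(\mathcal H)$. If $2$ and $4$ are adjacent in $\mathcal H$, it follows that $\mathtt I(\mathcal H)\subseteq\mathtt I(\mathcal G_0)$.

Suppose instead that they are non-adjacent, and fix a topological order of $\mathcal H$. By (4), only the empty set can d-separate them, so by Fact 2.2 they occupy the first two places. If $1$ were non-adjacent to $2$ or to $3$, Fact 2.2 would d-separate that pair by a set containing $4$, contrary to (4). Hence $\mathtt I(\mathcal H)=\mathtt I(\mathcal G_1)$.

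Consequently $\mathbb{PM}(\mathcal P)\subseteq\mathbb{MEC}(\mathcal G_0)\cup\mathbb{MEC}(\mathcal G_1)$. By Theorems 3.4 and 4.2(b), all frugal DAGs and all parameter-minimal DAGs lie in this union. Both counts are constant on equivalence classes: the edge count by Theorem 2.1, and the parameter count by (2) and Lemma A.1 applied in both directions. The counts in Example 4.4 now give
$$\mathbb{Fr}(\mathcal P)=\mathbb{MEC}(\mathcal G_0)\qquad\text{and}\qquad\mathbb{ParamM}(\mathcal P)=\mathbb{MEC}(\mathcal G_1).\qquad\square$$
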